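\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{center}
{\bf \large $P_{\#}$-Matrices: The Nonzero Spectrum}\\
\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A real square matrix is called a $P_{\#}$-matrix if it reverses the sign of no nonzero vector in its range. We ask how large such a matrix must be in order to have a prescribed list $\Lambda$ of $r$ nonzero eigenvalues. The least order is shown to lie between $\kappa/5$ and $C\kappa\log^2(2r)$, where $C$ is an absolute constant and $\kappa$ is an explicit count of the members of $\Lambda$ in discs along the negative real axis. The lower bound comes from an inequality for the eigenvalues of the Cayley transform, which we derive from a lemma of plank type. The answer differs sharply from that for $P$-matrices. Kellogg's eigenvalue wedge is the same for the two classes. However, a $P_{\#}$-matrix of order $n$ can have a positive proportion of its eigenvalues within an angle $O(1/n)$ of the negative real axis, whereas a $P$-matrix has only boundedly many there. As a consequence, the smallest $P$-matrix having all the nonzero eigenvalues of a $P_{\#}$-matrix of order $n$ can have order $n^2/16$, and this is best possible up to the constant.
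\end{abstract}

{\bf AMS Subject Classification (2010):} 15A18, 15A29, 15A09, 52C17, 90C33

{\bf Keywords:} $P$-matrix; $P_{\#}$-matrix; inverse eigenvalue problem; Cayley transform; Obrechkoff's inequality; plank problem.

\section{Introduction and Motivation}
For $A\in\R^{n\times n}$, we write $R(A)$ for the range and $A^{\dagger}$ for the Moore-Penrose inverse. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We regard $\C^d$ as the real Euclidean space $\R^{2d}$; angles between vectors are taken in this space and lie in $[0,\pi]$. All linear functionals are real. Eigenvalues are counted with their algebraic multiplicities.

A real square matrix is a {\it $P$-matrix} if its principal minors are positive. By a theorem of Fiedler and Pt\'ak \cite{fp}, this holds exactly when each $x\neq0$ has a coordinate $j$ with $x_j(Ax)_j>0$. If this is required only of the nonzero vectors $x\in R(A)$, then $A$ is called a {\it $P_{\#}$-matrix}. This class was proposed by Rajesh Kannan and Sivakumar as a counterpart of their $P_{\dagger}$-matrices \cite{rs}. Jeyaraman and Sivakumar \cite{js} related it to singular $M$-matrices and to the linear complementarity problem. Sivakumar, Sushmitha and Wendler \cite{ssw} examined it at length as a source of Karamardian matrices.

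The eigenvalues of $P$-matrices are governed by the following two classical results.

\begin{thm}[Kellogg \cite{kel}; see also \cite{mp}]\label{kellogg}
$(a)$ A list $\lambda_1,\ldots,\lambda_n$ is the spectrum of a $P$-matrix if, and only if, the polynomial $\prod_k(z+\lambda_k)$ has positive coefficients.\\
$(b)$ For $n\geq2$, a number $\lambda\neq0$ is an eigenvalue of a $P$-matrix of order $n$ if, and only if, $|\arg(-\lambda)|>\pi/n$.
\end{thm}

\begin{thm}[Obrechkoff \cite{obr}; see also \cite{ef}]\label{obrechkoff}
Let $0<\theta<\pi/2$. A polynomial of degree $n$ with nonnegative coefficients has at most $2n\theta/\pi$ zeros $z\neq0$ with $|\arg z|\leq\theta$. Hence a $P$-matrix of order $n$ has at most $2n\theta/\pi$ eigenvalues $\lambda$ with $|\arg(-\lambda)|\leq\theta$.
\end{thm}

Both results rest on the signs of principal minors, and this route is closed for $P_{\#}$-matrices. It is shown in \cite[Section 2]{ssw} that a $P_{\#}$-matrix $A$ can have negative principal minors, and that $A+\epsilon I$ need not be a $P$-matrix for $\epsilon>0$. It is also observed there that $A+\epsilon I$ is always invertible, so that $A$ has no negative eigenvalue. We know of no other restriction on the spectrum in the literature.

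One might expect that there is nothing new to find. The restriction of a $P$-matrix to an invariant subspace, extended by zero on a complement, is a $P_{\#}$-matrix. If all $P_{\#}$-matrices arose in this way, their nonzero spectra would just be the self-conjugate parts of spectra of $P$-matrices. So we ask the following question.
\begin{center}
{\it Which lists are the nonzero spectra of $P_{\#}$-matrices of order $n$,\\ and are they all parts of spectra of $P$-matrices of that order?}
\end{center}
The first part is modelled on the corresponding question for nonnegative matrices, where Boyle and Handelman \cite{bh} characterized the nonzero spectra with the order left free. Here, existence will turn out to be easy, and the difficulty lies in the order.

Let $n_{\#}(\Lambda)$ be the least order of a $P_{\#}$-matrix with nonzero spectrum $\Lambda=(\lambda_1,\ldots,\lambda_r)$, and put
\begin{equation}\label{kappa}
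\kappa(\Lambda)=\sup_{t>0,\ h>0}\ \frac1h\,\#\{k:\ |t+\lambda_k|\leq h|t-\lambda_k|\}.
\end{equation}
For small $h$, the eigenvalues counted here are those in a disc about $-t$ of radius close to $2ht$. So $\kappa$ is a density of the kind that defines Carleson measures. Our main result is that
$$\tfrac15\,\kappa(\Lambda)\leq n_{\#}(\Lambda)\leq C\,\kappa(\Lambda)\log^2(2r)$$
for every self-conjugate list that avoids $(-\infty,0]$. Thus, up to the logarithms, the order is determined by the single most crowded disc. For $P$-matrices, in contrast, Theorem \ref{obrechkoff} shows that the demands of different discs add up. This difference gives a negative answer to the second part of the question.

The closest earlier work on the method concerns Rump's sign-real spectral radius. Rump \cite{rump} related the $P$-property to the absence of nonzero solutions of $|Gx|\geq|x|$, where $G$ is the Cayley transform. Zhang \cite{zhang} recently constructed solutions of such inequalities from Ball's plank theorem \cite{ball}. Those results let $x$ range over the whole space, and they bound a spectral radius. We need $x$ to lie in a given subspace, and we need to bound all the eigenvalues at once. We use the sign maximization idea of Bang \cite{bang}, together with a submodular function and a covering lemma for the simplex.

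The article is arranged as follows. In Section \ref{secsep}, the problem is restated in terms of separating functionals, and Kellogg's wedge is extended to $P_{\#}$-matrices (Theorem \ref{wedge}). The main result is Theorem \ref{main}. Its lower bound follows from an eigenvalue inequality (Theorem \ref{cayley}), proved in Subsection \ref{seclower}. Its upper bound is proved in Subsection \ref{secupper}. In Section \ref{secP}, we show that Obrechkoff's inequality fails for $P_{\#}$-matrices (Corollary \ref{sector}), and that the gap between the two classes is quadratic (Theorem \ref{gap}).

\section{$P_{\#}$-Matrices and Separating Functionals}\label{secsep}
Let $A$ be a $P_{\#}$-matrix. Then $A$ is injective on $R(A)$, so its nonzero spectrum is the spectrum of its restriction to $R(A)$. An eigenvector for a negative eigenvalue would lie in $R(A)$ and would have its sign reversed. So only the following lists need to be considered.

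\begin{defn}
A nonempty finite list $\Lambda$ of complex numbers is {\it admissible} if it is closed under conjugation, with multiplicities, and has no member in $(-\infty,0]$.
\end{defn}

\begin{defn}
Let $S$ be a linear operator on a finite-dimensional real space $V$. Linear functionals $f_1,\ldots,f_n$ on $V$ {\it separate} $S$ if for each $x\neq0$ there is a $j$ with $f_j(x)f_j(Sx)<0$. The least such $n$ is denoted by $\nu(S)$.
\end{defn}

\begin{lem}\label{reform}
An admissible list $\Lambda$ is the nonzero spectrum of a $P_{\#}$-matrix of order $n$ if, and only if, $\nu(S)\leq n$ for some operator $S$ with spectrum $-\Lambda$. In particular, all the orders $n\geq n_{\#}(\Lambda)$ occur.
\end{lem}
\begin{proof}
If $A$ is such a matrix, then the coordinate functionals separate the restriction of $-A$ to $R(A)$. Conversely, let $f_1,\ldots,f_n$ separate $S\in\R^{r\times r}$, with repetitions allowed. The matrix $F\in\R^{n\times r}$ with rows $f_j$ has rank $r$. Put $A=-FSF^{\dagger}$. Then $R(A)=R(F)$ and $AFx=-FSx$. Hence $A$ is a $P_{\#}$-matrix with nonzero spectrum $\Lambda$.
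\end{proof}

\begin{rem}\label{planar}
For $m\geq2$, consider the functionals $\psi_j(\zeta)=\operatorname{Im}(e^{-i\pi j/m}\zeta)$ on $\C$, where $1\leq j\leq m$. Their kernels are $m$ equally spaced lines. If two nonzero numbers $\xi,\eta\in\C$ make an angle greater than $\pi/m$, then $\psi_j(\xi)\psi_j(\eta)<0$ for some $j$.
\end{rem}

\begin{lem}\label{rules}
$(a)$ $\nu(S_1\oplus S_2)\leq\nu(S_1)+\nu(S_2)$.\\
$(b)$ If $S$ is multiplication by $\rho e^{i\theta}$ on $\C$, with $\rho>0$ and $0<\theta<\pi$, then $\nu(S)\leq\lfloor\pi/\theta\rfloor+1$. If $S$ is a negative scalar on $\R$, then $\nu(S)=1$.\\
$(c)$ If $\tau>0$ and $m\geq1$, then $\nu(S)\leq m\,\nu((S+\tau I)^m)$.
\end{lem}
\begin{proof}
For $(a)$, take the union of the two families. Part $(b)$ follows from Remark \ref{planar}.

For $(c)$, put $S'=S+\tau I$. We show that the functionals $f\circ S'^{\,j}$ separate $S$, where $0\leq j<m$ and $f$ runs through a family separating $S'^{\,m}$. Given $x\neq0$, choose $f$ with $f(x)f(S'^{\,m}x)<0$. Let $j\geq 0$ be least such that $f(x)f(S'^{\,j+1}x)\leq0$, and put $g=f\circ S'^{\,j}$. Then $g(x)\neq0$ and $g(x)g(S'x)\leq0$. Hence $g(x)g(Sx)=g(x)g(S'x)-\tau g(x)^2<0$.
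\end{proof}

By $(a)$ and $(b)$, every admissible list is the nonzero spectrum of a $P_{\#}$-matrix. For a single eigenvalue, the order can be found exactly.

\begin{thm}\label{wedge}
Let $n\geq2$. A number $\lambda\neq0$ is an eigenvalue of a $P_{\#}$-matrix of order $n$ if, and only if, $|\arg(-\lambda)|>\pi/n$. In this case, the matrix can be taken to have rank at most two.
\end{thm}
\begin{proof}
Sufficiency follows from Lemma \ref{reform} and Lemma \ref{rules}$(b)$. For necessity, negative eigenvalues have already been excluded. Suppose that $A$ is a $P_{\#}$-matrix of order $n$ and $Aw=-\rho e^{i\theta}w$, where $w\neq0$, $\rho>0$ and $0<\theta\leq\pi/n$. The vectors $x(\phi)=\operatorname{Re}(e^{i\phi}w)$ are nonzero and lie in $R(A)$, and $Ax(\phi)=-\rho\,x(\phi+\theta)$. Each coordinate of $x(\phi)$ either vanishes identically or has one zero modulo $\pi$. So there is an open interval $(\phi,\phi+\theta)$ on which no coordinate changes sign. Then $x(\phi)_j(Ax(\phi))_j\leq0$ for all $j$, a contradiction.
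\end{proof}

\section{The Least Order for a Given Nonzero Spectrum}\label{secmain}
Let $\Lambda$ be an admissible list of length $r$. Each ratio $|t+\lambda_k|/|t-\lambda_k|$ is bounded away from zero for $t>0$, so $\kappa(\Lambda)$ is finite. Letting $t\to\infty$ in \eqref{kappa} for a fixed $h>1$, and then letting $h\to1$, gives $\kappa(\Lambda)\geq r$.

\begin{thm}\label{main}
There is an absolute constant $C$ such that every admissible list $\Lambda$ of length $r$ satisfies
$$\tfrac15\,\kappa(\Lambda)\leq n_{\#}(\Lambda)\leq C\,\kappa(\Lambda)\log^2(2r).$$
\end{thm}

\subsection{An Inequality for the Cayley Transform}\label{seclower}
For a $P_{\#}$-matrix $A$ and $t>0$, the matrix $G=(tI+A)^{-1}(tI-A)$ is defined. An example in \cite[Section 2]{ssw} shows that $I+G$ need not be a $P_{\#}$-matrix. Nevertheless, the eigenvalues of $G$ are strongly constrained.

\begin{thm}\label{cayley}
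Let $A$ be a $P_{\#}$-matrix of order $n$ with nonzero eigenvalues $\lambda_1,\ldots,\lambda_r$. Then, for all $s,t>0$,
$$\prod_{k=1}^r\Big(1+s^2\Big|\frac{t-\lambda_k}{t+\lambda_k}\Big|^2\Big)\leq e^{4ns}.$$
\end{thm}

We need two lemmas. The first is a homogeneous relative of Bang's lemma \cite{bang}.

\begin{lem}\label{lune}
Let $a_1,b_1,\ldots,a_n,b_n\in\R^r$ satisfy $\sum_j(a_ja_j^T+b_jb_j^T)\preceq I$. Then there is an $x\neq0$ such that
$$|a_j^Tx|\geq\tfrac12\|a_j\|^2\,|b_j^Tx|\quad\text{for all } j.$$
\end{lem}
\begin{proof}
Let $x$ maximize $2\sum_i|a_i^Tx|\,|b_i^Tx|$ on the unit sphere, and let $\mu\leq1$ be the maximum. After changing the signs of some $b_i$, we may assume that $(a_i^Tx)(b_i^Tx)\geq0$ for all $i$. The quadratic form
$$E(y)=\mu\|y\|^2-2\sum_i(a_i^Ty)(b_i^Ty)$$
is positive semidefinite and vanishes at $x$. Hence $E(cx+y)=E(y)$ for every real $c$. For each $j$ and each $y$, we have
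\begin{equation}\label{twobounds}
-4(a_j^Ty)(b_j^Ty)\leq E(y)\leq2\|y\|^2-(a_j^Ty+b_j^Ty)^2.
\end{equation}
The first inequality follows from the definition of $\mu$, on reversing the sign of the $j$th term of the sum. The second follows from the hypothesis, on writing
$$E(y)=\mu\|y\|^2+\sum_i\big((a_i^Ty)^2+(b_i^Ty)^2\big)-\sum_i(a_i^Ty+b_i^Ty)^2.$$

Fix $j$ with $b_j^Tx\neq0$, and put
$$c=1/b_j^Tx,\qquad \omega=c\,a_j^Tx\geq0,\qquad \alpha=\|a_j\|^2,\qquad \gamma=a_j^Tb_j.$$
The hypothesis, tested on the vector $a_j$, gives $\alpha^2+\gamma^2\leq\alpha$, so $|\gamma|\leq1/2$. Apply the first inequality of \eqref{twobounds} to $cx-a_j$ and the second to $-a_j$. Since $E$ has the same value at these two vectors,
$$0\leq2\alpha-(\alpha+\gamma)^2+4(\omega-\alpha)(1-\gamma)=(4\omega-2\alpha)(1-\gamma)-\alpha^2-\gamma^2.$$
Thus $\omega\geq\alpha/2$, as required.
\end{proof}

The second lemma is a well known dual form of the Knaster-Kuratowski-Mazurkiewicz lemma. We include its short proof. Let $\Delta=\{q\in\R^n:q\geq0,\ \sum_jq_j=1\}$.

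\begin{lem}\label{kkm}
Suppose that closed sets $C_1,\ldots,C_n$ cover $\Delta$, and that $C_j$ contains every $q\in\Delta$ with $q_j=0$. Then the sets have a common point.
\end{lem}
\begin{proof}
We may assume that $n\geq2$. Let $d_j(q)$ be the distance from $q$ to $C_j$. If there is no common point, then $\sum_id_i>0$ on $\Delta$. By Brouwer's theorem, there is a $q\in\Delta$ with $q_{j+1}=d_j(q)/\sum_id_i(q)$ for all $j$, with indices modulo $n$. Some $d_j(q)$ is zero. Then $q_{j+1}=0$, and so $d_{j+1}(q)=0$. Going around the cycle gives $q=0$, a contradiction.
\end{proof}

\begin{pro}\label{det}
Let $B\in\R^{r\times r}$ have eigenvalues $\mu_1,\ldots,\mu_r$, and let $b_1,\ldots,b_n\in\R^r$. Suppose that for each $x\neq0$ there is a $j$ with $|b_j^TBx|<|b_j^Tx|$. Then $\prod_k(1+s^2|\mu_k|^2)\leq e^{4ns}$ for all $s>0$.
\end{pro}
\begin{proof}
By compactness of the sphere, the hypothesis survives small perturbations of $B$ and the $b_j$. The conclusion is preserved under limits. So we may assume that $B$ has distinct eigenvalues, and that $b_j^Tw\neq0$ for every $j$ and every complex eigenvector $w$ of $B$. Then no hyperplane $b_j^{\perp}$ contains a nonzero $B$-invariant subspace.

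Put $a_j=B^Tb_j$, and fix $s,\delta>0$. For $q\in\Delta$ and $\eta\in[0,s]^n$, define
$$Q(q,\eta)=\delta I+\sum_jq_j\big(b_jb_j^T+\eta_j^2a_ja_j^T\big),\qquad H_q(\eta)=\log\det Q(q,\eta)-4\sum_j\eta_j.$$
The derivatives with respect to $\eta$ are
$$\partial_jH_q=2q_j\eta_j\,a_j^TQ^{-1}a_j-4,\qquad
\partial_i\partial_jH_q=-4q_iq_j\eta_i\eta_j(a_i^TQ^{-1}a_j)^2\quad(i\neq j).$$
As the mixed derivatives are nonpositive, $H_q$ is submodular:
$$H_q(\eta\vee\eta')+H_q(\eta\wedge\eta')\leq H_q(\eta)+H_q(\eta'),$$
where $\vee$ and $\wedge$ denote the entrywise maximum and minimum. Hence the set of minimizers of $H_q$ on $[0,s]^n$ is closed under $\vee$.

We claim that every minimizer $\eta$ has a coordinate equal to $s$. If not, then $\partial_jH_q(\eta)\geq0$ for all $j$, that is,
\begin{equation}\label{thin}
q_j\eta_j\,a_j^TQ^{-1}a_j\geq2\quad\text{for all } j.
\end{equation}
In particular, all $q_j$ and $\eta_j$ are positive. The vectors $\sqrt{q_j}\,\eta_jQ^{-1/2}a_j$ and $\sqrt{q_j}\,Q^{-1/2}b_j$ satisfy the hypothesis of Lemma \ref{lune}. Write the vector supplied by that lemma as $Q^{1/2}x$. By \eqref{thin},
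$$\eta_j|a_j^Tx|\geq\tfrac12\,q_j\eta_j^2\,(a_j^TQ^{-1}a_j)\,|b_j^Tx|\geq\eta_j|b_j^Tx|\quad\text{for all } j.$$
This contradicts the hypothesis on $B$, and the claim follows.

Let $C_j$ be the set of $q\in\Delta$ for which some minimizer of $H_q$ has $\eta_j=s$. These sets are closed, by continuity and compactness, and they cover $\Delta$ by the claim. If $q_j=0$, then $\partial_jH_q=-4$ identically, so $q\in C_j$. By Lemma \ref{kkm}, some $q$ lies in all the $C_j$. For this $q$, the vector $\mathbf{s}=(s,\ldots,s)^T$ is an entrywise maximum of minimizers, so it is a minimizer. Thus $H_q(\mathbf{s})\leq H_q(0)$, which says that
$$\det Q(q,\mathbf{s})\leq e^{4ns}\det Q(q,0).$$
All the eigenvalues of $Q(q,0)^{-1}Q(q,\mathbf{s})$ are at least $1$. So each of them is at most $e^{4ns}$, that is, $Q(q,\mathbf{s})\preceq e^{4ns}Q(q,0)$.

Now let $\delta\to0$ along a sequence for which these points $q$ converge, say to $q^*$. With $W=\sum_jq_j^*b_jb_j^T$, we obtain
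$$W+s^2B^TWB\preceq e^{4ns}W,\qquad\det(W+s^2B^TWB)\leq e^{4ns}\det W.$$
By the first relation, the null space of $W$ is $B$-invariant. It lies in $b_j^{\perp}$ whenever $q_j^*>0$, so it is zero. Hence $W$ is positive definite. The second relation now gives $\det(I+s^2B_1^TB_1)\leq e^{4ns}$, where $B_1=W^{1/2}BW^{-1/2}$.

Finally, let $T$ be a complex Schur form of $B_1$. By the Cauchy-Binet formula, $\det(I+s^2T^*T)$ is the sum of the squared moduli of all the minors of $sT$, the empty minor included. The principal minors alone contribute $\prod_k(1+s^2|\mu_k|^2)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cayley}]
Let $B$ be the restriction of $(tI+A)^{-1}(tI-A)$ to $R(A)$. Its eigenvalues are $(t-\lambda_k)/(t+\lambda_k)$. Each nonzero $y\in R(A)$ equals $tx+Ax$ for a nonzero $x\in R(A)$, and then $By=tx-Ax$. Hence $y_j^2-(By)_j^2=4t\,x_j(Ax)_j$, which is positive for some $j$. Apply Proposition \ref{det} to $B$ and the $n$ coordinate functionals on $R(A)$.
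\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Suppose that $m$ of the nonzero eigenvalues of a $P_{\#}$-matrix of order $n$ satisfy $|t+\lambda_k|\leq h|t-\lambda_k|$. Theorem \ref{cayley} with $s=2h$ gives $5^m\leq e^{8nh}$. So $m\leq8nh/\log5\leq5nh$.
\end{proof}

\begin{rem}\label{cyclic}
The constant $4$ in Theorem \ref{cayley} cannot be replaced by a number less than $2$. Let $Z$ be the cyclic shift of order $n$ with one entry changed to $-1$, so that $Z^n=-I$. For $a>0$, the proper principal minors of $aI-Z$ are powers of $a$, and its determinant is $a^n+1$. So it is a $P$-matrix. Take $t=1$ and let $a\to0$. The product in Theorem \ref{cayley} tends to
$$\prod_{\omega^n=-1}\Big|1+s\,\frac{1+\omega}{1-\omega}\Big|^2=\tfrac14\big((1+s)^n+(1-s)^n\big)^2.$$
Now take $n$th roots, let $n\to\infty$, and then let $s\to0$.
\end{rem}

\subsection{Construction of a Realizing Matrix}\label{secupper}
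Separating each conjugate pair by its own functionals can cost as much as a constant times $r\kappa$. To do better, we let different eigenvalues share functionals. A first family of functionals deals with all vectors except those concentrated on eigenvalues of nearly the same modulus. On such vectors, eigenvalues of very different moduli do not interfere, so they can be superimposed. We then repeat this at finer and finer scales.

The building block is a tessellation of the sphere into small cells. Independent random hyperplanes give the next lemma with an additional factor $\log(2/\delta)$; see Bilyk and Lacey \cite{bl}. To avoid this factor, we use random maps to the plane, as is done in phase-only sensing \cite{jf}.

\begin{lem}\label{tess}
There is an absolute constant $C_0$ with the following property. For $d\geq2$ and $0<\delta\leq1$, there are at most $C_0d/\delta$ functionals on $\R^d$ such that, whenever nonzero vectors $\xi,\eta$ make an angle greater than $\delta$, one of the functionals $g$ has $g(\xi)g(\eta)<0$.
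\end{lem}
\begin{proof}
Let $\mathcal{U}$ be the set of $d\times2$ matrices with orthonormal columns. We first find $G_1,\ldots,G_M\in\R^{2\times d}$, with $M=O(d)$, such that each $U\in\mathcal{U}$ has $\|G_lU-I\|_F\leq1/3$ for some $l$.

Choose the entries of the $G_l$ to be independent standard Gaussian variables. For a fixed $U$, the probability of $\|G_lU-I\|_F\leq1/6$ is an absolute constant $p_0>0$. By Hoeffding's inequality, this event occurs for at least $p_0M/2$ indices $l$, except with probability at most $e^{-p_0^2M/2}$. Put $\rho=\sqrt{p_0}/50$, and take a $\rho$-net of $\mathcal{U}$ in the Frobenius norm with at most $(4/\rho)^{2d}$ points. Let $M$ be a sufficiently large absolute multiple of $d$. Then, with probability greater than $1/2$, every point of the net has at least $p_0M/2$ such indices.

The $2M\times d$ matrix formed by stacking the $G_l$ has expected norm at most $\sqrt{2M}+\sqrt d$ \cite[Section 7.3]{ver}. So its norm is at most $5\sqrt M$ with probability at least $1/2$. Fix a choice with both properties. If $U\in\mathcal{U}$ is within $\rho$ of a net point $U_0$, then
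$$\sum_l\|G_l(U-U_0)\|_F^2\leq25M\rho^2=p_0M/100.$$
So fewer than $p_0M/2$ indices have $\|G_l(U-U_0)\|_F>1/6$. Hence $\|G_lU-I\|_F\leq1/3$ for some $l$.

Now let $\xi,\eta$ be given, and choose $U\in\mathcal{U}$ whose range contains them. For the corresponding $l$, the matrix $G_lU$ has condition number at most $2$. So it shrinks angles by a factor of at most $2$, and $G_l\xi$ and $G_l\eta$ make an angle greater than $\delta/2$. By Remark \ref{planar} with $m=\lceil2\pi/\delta\rceil$, the $Mm$ functionals $\psi_j\circ G_l$ suffice.
\end{proof}

\begin{pro}\label{fold}
Let $K\geq2$ and $p\leq K$. Let $S=\diag(e^{u_1+i\theta_1},\ldots,e^{u_p+i\theta_p})$ act on $\C^p$, where $u_k\in\R$ and $0<\theta_k\leq1$. Suppose that every interval $J$ of length $h\leq1$ satisfies
\begin{equation}\label{count}
\#\{k:\ u_k\in J,\ \theta_k\leq h\}\leq Kh.
\end{equation}
Then $\nu(S)\leq C_1K\log^2K$, where $C_1$ is an absolute constant.
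\end{pro}
\begin{proof}
Put $\ell=\lfloor\log_2K\rfloor+1$ and $L=18\ell$. For $h>0$, an {\it $h$-cell} is an interval $[jh,(j+1)h)$, where the integer $j$ is its {\it index}. For $y\in\C^p$ and an interval $J$, let $y_J$ be obtained from $y$ by setting to zero the coordinates with $u_k\notin J$. Let $\Pi_hy$ be obtained by setting to zero those with $\theta_k>h$. Define the norm
$$[y]_h=\sum_{J\text{ an $h$-cell}}\|y_J\|,\qquad\text{so that}\qquad\|y\|\leq[y]_h\quad\text{and}\quad[y]_{h/2}\leq2[y]_h.$$

\medskip\noindent{\it Step 1: The functionals.}
A {\it test} is a pair $(\Phi,\delta)$, where $\Phi:\C^p\to\C^d$ is linear and $0<\delta\leq1$. It contributes the functionals $g\circ\Phi$, where $g$ runs through the family of Lemma \ref{tess} for $\R^{2d}$. There are at most $2C_0d/\delta$ of them.

The {\it initial tests} are $(S^j,1/(4L))$ for $-2L\leq j<2L$. Together they contribute $O(KL^2)$ functionals.

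Next, let $h$ be one of $1,\frac12,\ldots,2^{1-\ell}$, and put $d=\lfloor Kh\rfloor\geq1$. For each $(h/2)$-cell $J$, the vectors $(\Pi_hy)_J$ form a coordinate subspace. By \eqref{count}, its complex dimension is at most $d$. Choose a linear isometry $U_J$ of this subspace into $\C^d$. For $a=0,1,2,3$, put
$$\Phi_ay=\sum_JU_J(\Pi_hy)_J,$$
where the sum is over the $(h/2)$-cells with index congruent to $a$ modulo $4$. The {\it tests of level $h$} are the pairs $(\Phi,h/1000)$ with
$$\Phi=(\rho_0\Phi_0,\rho_1\Phi_1,\rho_2\Phi_2,\rho_3\Phi_3):\C^p\to\C^{4d},$$
where either all four weights $\rho_a$ equal $1$, or they are $1,2^{-j},0,0$ in some order, with $0\leq j\leq L$. Each such $\Phi$ satisfies
\begin{equation}\label{phibound}
\Phi=\Phi\Pi_h\qquad\text{and}\qquad\|\Phi y\|\leq[y]_{h/2}\leq2[y]_h.
\end{equation}
Each level has $O(L)$ tests, and each of these contributes $O(K)$ functionals. So the total number of functionals is $O(K\log^2K)$.

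Suppose that they do not separate $S$. Then there is a unit vector $x$ with the following property: for every test $(\Phi,\delta)$ such that $\Phi x$ and $\Phi Sx$ are nonzero, these two vectors make an angle of at most $\delta$.

We say that $x$ is {\it $(h,\varphi)$-localized} if there is a $u\in h\mathbb{Z}$ such that, with
$$v=(\Pi_hx)_{[u-h,u+h)},\qquad w=\Pi_hx-v,\qquad D=e^{-u}S-I,$$
one has
\begin{equation}\label{loc}
v\neq0,\qquad[w]_h\leq\varphi\|v\|,\qquad[Dw]_h\leq\varphi h\|v\|.
\end{equation}

\medskip\noindent{\it Step 2: The vector $x$ is $(1,2^{-L})$-localized.}
By the initial tests and the triangle inequality for angles, $S^{-2L}x$ and $S^{2L}x$ make an angle of at most $1$. Their real inner product is at most $\sum_k|x_k|^2=1$. Since $\cos1>1/2$, we get $\|S^{-2L}x\|\,\|S^{2L}x\|\leq2$. Choose $u_*\in\R$ so that $e^{2Lu_*}\|S^{-2L}x\|=e^{-2Lu_*}\|S^{2L}x\|$. Both sides are at most $\sqrt2$, so
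$$|x_k|\leq\sqrt2\,e^{-2L|u_k-u_*|}\quad\text{for all } k.$$
Let $u$ be an integer nearest to $u_*$. If $u_k\notin[u-1,u+1)$, then $|u_k-u_*|\geq1/2$ and $|u_k-u|\leq2|u_k-u_*|$. For such $k$, both $|x_k|$ and $|(Dx)_k|$ are at most
$$2e^{|u_k-u|}|x_k|\leq2\sqrt2\,e^{-(L-1)}\leq8e^{-L}.$$
Now $\Pi_1=I$ and $(e/2)^L\geq200^{\ell}\geq16K$. So $[w]_1$ and $[Dw]_1$ are at most $8Ke^{-L}\leq2^{-L-1}$. It follows that $\|v\|\geq1/2$, and \eqref{loc} holds.

\medskip\noindent{\it Step 3: What a test of level $h$ yields.}
In this step and the next, let $h$ be one of the levels, and let $x$ be $(h,\varphi)$-localized, where $2^{-L}\leq\varphi\leq2^{-18}$. The interval $[u-h,u+h)$ consists of four $(h/2)$-cells, whose indices are distinct modulo $4$. Call an index $k$ {\it central} if $u_k\in[u-h,u+h)$ and $\theta_k\leq h$. On vectors $y$ supported on central indices, $\|\Phi y\|^2$ is the sum of $\rho_a^2\|y_J\|^2$ over these four cells $J$, each taken with its own weight $\rho_a$. At central indices, the diagonal entries of $D$ have modulus at most $\sqrt2\,he^h\leq4h$.

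Let $\Phi$ belong to a test of level $h$, and suppose that $\beta:=\|\Phi v\|\geq2000\varphi\|v\|$. We claim that there is a real $\tau$ with
\begin{equation}\label{near}
\|\Phi(D-\tau I)v\|\leq h\beta/80.
\end{equation}
Indeed, $\|\Phi Dv\|\leq4h\beta$. By \eqref{phibound} and \eqref{loc}, $\|\Phi w\|\leq\beta/1000$ and $\|\Phi Dw\|\leq h\beta/1000$. Put $\xi=\Phi x=\Phi v+\Phi w$ and $\zeta=\Phi Dx=\Phi Dv+\Phi Dw$. Then
$$\|\xi\|\geq0.999\beta,\qquad\|\zeta\|\leq4.001h\beta,\qquad\|\xi+\zeta\|\leq6\beta.$$
Let $\tau\xi$ be the orthogonal projection of $\zeta$ on $\R\xi$, so that $|\tau|\leq5h$. The distance from $\xi+\zeta=e^{-u}\Phi Sx$ to $\R\xi$ equals $\|\zeta-\tau\xi\|$. By the test, this distance is at most $6h\beta/1000$. Therefore
$$\|\Phi(D-\tau I)v\|\leq\|\zeta-\tau\xi\|+\|\Phi Dw\|+|\tau|\,\|\Phi w\|\leq12h\beta/1000,$$
which gives \eqref{near}.

\medskip\noindent{\it Step 4: The vector $x$ is $(h/2,2^{18}\varphi)$-localized.}
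First use \eqref{near} with all weights equal to $1$, so that $\beta=\|v\|$. At a central index with $\theta_k>h/2$, the entry of $D-\tau I$ has imaginary part at least $e^{-1}\sin(h/2)\geq h/6$. Hence
\begin{equation}\label{low}
\|v-\Pi_{h/2}v\|\leq\tfrac{6}{80}\|v\|\leq\tfrac14\|v\|.
\end{equation}

Next, call one of the four cells $J$ {\it heavy} if $\|v_J\|>2000\varphi\|v\|$. We show that any two heavy cells are adjacent. Suppose that $J$ and $J'$ are heavy and not adjacent, with $\|v_J\|\leq\|v_{J'}\|$. As $\varphi\geq2^{-L}$, there is a $j\in\{0,\ldots,L\}$ with
$$\|v_J\|\leq2^{-j}\|v_{J'}\|<2\|v_J\|.$$
Use the test that gives weight $1$ to $J$ and weight $2^{-j}$ to $J'$. Then $\|v_J\|\leq\beta\leq\sqrt5\,\|v_J\|$, so \eqref{near} applies. The $k$th entry of $D-\tau I$ has modulus at least $\big|e^{u_k-u}-|1+\tau|\big|$. The values of $e^{u_k-u}$ for $u_k\in J$ differ from those for $u_k\in J'$ by at least $h/(2e)\geq h/6$. So on one of the two cells, all the entries of $D-\tau I$ have modulus at least $h/12$. This gives
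$$\|\Phi(D-\tau I)v\|\geq h\|v_J\|/12\geq h\beta/27,$$
contradicting \eqref{near}.

Thus the heavy cells lie in an interval $[u'-h/2,u'+h/2)$, where $u'$ is one of $u-h/2$, $u$, $u+h/2$. Define $v',w',D'$ from $u'$ and $h/2$ in the same way as $v,w,D$ were defined from $u$ and $h$. Then $w'=\Pi_{h/2}w+y$, where $y=\Pi_{h/2}v-v'$ is supported on central indices in two cells that are not heavy. So $[y]_{h/2}\leq4000\varphi\|v\|$. With \eqref{low}, this gives $\|v'\|\geq\|v\|/2$. Also,
$$[w']_{h/2}\leq4002\,\varphi\|v\|,\qquad[Dw']_{h/2}\leq16002\,\varphi h\|v\|.$$
Finally, $D'=e^{u-u'}D+(e^{u-u'}-1)I$, with $e^{u-u'}\leq2$ and $|e^{u-u'}-1|\leq h$. Hence
$$[D'w']_{h/2}\leq36006\,\varphi h\|v\|\leq2^{18}\varphi\,(h/2)\|v'\|.$$
As $[w']_{h/2}\leq2^{18}\varphi\|v'\|$ too, the step is proved.

\medskip
Starting from Step 2 and applying Step 4 a total of $\ell$ times, we find that $x$ is $(2^{-\ell},1)$-localized. In particular, some $\theta_k$ is at most $2^{-\ell}$. This contradicts \eqref{count}, since $2^{-\ell}K<1$.
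\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Write $\kappa=\kappa(\Lambda)$ and $m=\lceil\kappa/r\rceil$, so that $m\leq2\kappa/r$. Write the nonreal members of $\Lambda$ as $-e^{u_k\pm i\theta_k}$, with $0<\theta_k<\pi$. By Lemma \ref{rules}$(a)$ and $(b)$, the positive members of $\Lambda$ and the pairs with $\theta_k>1/(2m)$ together need at most $r(2\pi m+1)=O(\kappa)$ functionals. If any pairs remain, let $S=\diag(e^{u_k+i\theta_k})$ be formed from them. By Lemma \ref{reform}, it suffices to show that $\nu(S)=O(\kappa\log^2(2r))$.

For $\lambda=-e^{u_k\pm i\theta_k}$ and $t=e^u$, we have
\begin{equation}\label{tanh}
\frac{|t+\lambda|}{|t-\lambda|}=\Big|\tanh\frac{u_k-u+i\theta_k}{2}\Big|.
\end{equation}
Let $J$ be an interval of length $h\leq1$ with midpoint $u$. If $u_k\in J$ and $\theta_k\leq h$, then the right side of \eqref{tanh} is at most $\tan(\sqrt5h/4)\leq h$. So $\#\{k:u_k\in J,\ \theta_k\leq h\}\leq\kappa h$. This bound also holds for $h>1$, because $\kappa\geq r$.

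Choose $\tau>0$ so small that $S+\tau I=\diag(e^{u_k'+i\theta_k'})$, where $|u_k'-u_k|$ and $|\theta_k'-\theta_k|$ are at most $\theta_k/2$. If $\theta_k'\leq h$, then $\theta_k\leq2h$ and $|u_k'-u_k|\leq h$. Hence, for every interval $J$ of length $h$,
$$\#\{k:\ u_k'\in J,\ \theta_k'\leq h\}\leq3\kappa h.$$
The operator $(S+\tau I)^m$ has the parameters $mu_k'$ and $m\theta_k'\in(0,1]$. These satisfy \eqref{count} with $K=3r$, since $3\kappa/m\leq3r$. By Lemma \ref{rules}$(c)$ and Proposition \ref{fold},
$$\nu(S)\leq3C_1mr\log^2(3r)=O(\kappa\log^2(2r)).$$
This completes the proof.
\end{proof}

\section{Relationship With $P$-Matrices}\label{secP}
For an admissible list $\Lambda$, let $n_P(\Lambda)$ be the least order of a $P$-matrix whose spectrum contains $\Lambda$. By Theorem \ref{kellogg}$(a)$, this is the least degree of a multiple of $\prod_k(z+\lambda_k)$ with positive coefficients. Finding that degree is an old problem going back to Poincar\'e; see \cite{kk} for bounds and references. We begin with two lists that have the same arguments but very different values of $n_{\#}$.

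\begin{ex}\label{twolists}
Let $\Lambda_1$ consist of $p$ copies of the pair $-e^{\pm i/p}$. Let $\Lambda_2$ consist of the pairs $-e^{(k\pm i)/p}$ for $1\leq k\leq p$. By Theorem \ref{obrechkoff}, both lists have $n_P\geq\pi p^2$.

Taking $t=1$ and $h=1/p$ in \eqref{kappa} gives $\kappa(\Lambda_1)\geq2p^2$. So $n_{\#}(\Lambda_1)\geq2p^2/5$.

On the other hand, $\kappa(\Lambda_2)\leq18p$. To see this, note that the count in \eqref{kappa} is at most $2p\leq4ph$ if $h>1/2$. If $h\leq1/2$, then by \eqref{tanh} a member can be counted only when $|(k+i)/p-u|\leq2\operatorname{artanh}h\leq3h$. This forces $3hp\geq1$, and it allows at most $6hp+1\leq9hp$ values of $k$. Hence $n_{\#}(\Lambda_2)=O(p\log^2(2p))$.
\end{ex}

When the moduli are far apart, there is a direct construction with no logarithms and with small constants. It shows that, beyond Theorem \ref{wedge}, the arguments of the eigenvalues are almost unrestricted.

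\begin{thm}\label{lacunary}
Let $m\geq2$ and $\theta_1,\ldots,\theta_p\in(\pi/m,\pi)$. For all sufficiently large $\sigma$, the list $-\sigma^{3k}e^{\pm i\theta_k}$, $1\leq k\leq p$, is the nonzero spectrum of a $P_{\#}$-matrix of order $4p+m$.
\end{thm}
\begin{proof}
Choose an orthogonal matrix of order $2p$ whose minors are all nonzero. A generic element of $SO(2p)$ has this property, since each minor is an analytic function on this connected group and is nonzero at some signed permutation matrix. Regard the rows as functionals $g_1,\ldots,g_{2p}$ on $\C^p$.

We claim that there is a $c>0$ with the following property. If $\xi,\eta\in\C^p$ are nonzero and $g_j(\xi)g_j(\eta)\geq0$ for all $j$, then some index $k$ satisfies
\begin{equation}\label{select}
|\xi_k|\geq c\max_l|\xi_l|\qquad\text{and}\qquad|\eta_k|\geq c\max_l|\eta_l|.
\end{equation}
By compactness, it is enough to show that $\xi$ and $\eta$ cannot have disjoint supports. If they do, then they are orthogonal. So $\sum_jg_j(\xi)g_j(\eta)=0$, and every term of this sum is zero. Let the supports have sizes $a$ and $b$. By the condition on the minors, at most $2a-1$ of the numbers $g_j(\xi)$ vanish, and at most $2b-1$ of the numbers $g_j(\eta)$ vanish. Since $2a+2b-2<2p$, this is a contradiction.

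Put $S=\diag(\sigma^{3k}e^{i\theta_k})$ and $D=\diag(\sigma^k)$, where $\sigma>c^{-2}\geq1$. We show that, for large $\sigma$, the $4p+m$ functionals
$$g_j(D^{-1}x),\quad g_j(Dx)\quad(1\leq j\leq2p),\qquad\psi_j(x_1+\cdots+x_p)\quad(1\leq j\leq m)$$
separate $S$. Let $x\neq0$, and suppose that $f(x)f(Sx)\geq0$ for each of the first $4p$ functionals $f$. Call $k$ {\it dominant at} an integer $a$ if $\sigma^{ak}|x_k|\geq c\,\sigma^{al}|x_l|$ for all $l$. If $k$ is dominant at $a'$ and at $a''$, and $a$ is an integer with $a'<a<a''$, then
\begin{equation}\label{strong}
\sigma^{al}|x_l|\leq(c\sigma)^{-1}\sigma^{ak}|x_k|\quad\text{for all } l\neq k.
\end{equation}
Here one uses dominance at $a'$ for $l<k$, and dominance at $a''$ for $l>k$.

By \eqref{select}, some $k$ is dominant at $-1$ and $2$, and some $k'$ is dominant at $1$ and $4$. Since $(c\sigma)^{-1}<c$, inequality \eqref{strong} with $a=1$ shows that $k'=k$. So $k$ is dominant at $-1$ and $4$, and \eqref{strong} holds for $a=0$ and $a=3$. Hence
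$$\sum_lx_l=x_k(1+\epsilon_1),\qquad\sum_l(Sx)_l=\sigma^{3k}e^{i\theta_k}x_k(1+\epsilon_2),$$
where $x_k\neq0$ and $|\epsilon_1|,|\epsilon_2|\leq p/(c\sigma)$. For $\sigma$ large, independently of $x$, these two numbers make an angle greater than $\pi/m$. By Remark \ref{planar}, one of the last $m$ functionals has $f(x)f(Sx)<0$. Now apply Lemma \ref{reform}.
\end{proof}

\begin{cor}\label{sector}
Let $\pi/n<\theta<\pi/2$. There is a $P_{\#}$-matrix of order $n$ with at least $\frac12(n-\pi/\theta)-2$ nonzero eigenvalues $\lambda$ such that $|\arg(-\lambda)|=\theta$.
\end{cor}
\begin{proof}
Put $m=\lfloor\pi/\theta\rfloor+1$ and $p=\lfloor(n-m)/4\rfloor$. Then $2p\geq\frac12(n-\pi/\theta)-2$. If $p=0$, there is nothing to prove. Otherwise, apply Theorem \ref{lacunary} and Lemma \ref{reform}.
\end{proof}

\begin{rem}
Take $\theta=c\pi/n$, with $c$ fixed and $n$ large. If $c\leq1$, then by Theorem \ref{wedge} neither class has a nonzero eigenvalue in the sector $|\arg(-\lambda)|\leq\theta$. If $c>1$, then a $P$-matrix has at most $2c$ eigenvalues in this sector, while a $P_{\#}$-matrix can have at least $\frac12(1-1/c)n-2$.
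\end{rem}

\begin{thm}\label{gap}
$(a)$ If $\Lambda$ is admissible and $n_{\#}(\Lambda)\geq2$, then
$$n_{\#}(\Lambda)\leq n_P(\Lambda)\leq\tfrac12\,n_{\#}(\Lambda)^2.$$
$(b)$ For all $p\geq1$ and $m\geq3$, there is an admissible list with $n_{\#}(\Lambda)\leq4p+m$ and $n_P(\Lambda)=pm$. In particular, if $8$ divides $n$, then there is a $P_{\#}$-matrix of order $n$ whose nonzero spectrum has $n_P=n^2/16$.
\end{thm}
\begin{proof}
$(a)$ Let $M$ be a $P$-matrix whose spectrum contains $\Lambda$. By the real Schur form, $M$ has an invariant subspace on which its spectrum is $\Lambda$. The coordinate functionals separate the restriction of $-M$ to this subspace, so $n_{\#}\leq n_P$.

Next, put $n=n_{\#}(\Lambda)$. By Theorems \ref{wedge} and \ref{kellogg}$(b)$, each nonreal conjugate pair in $\Lambda$ belongs to the spectrum of a $P$-matrix of order $n$. Each positive member is itself a $P$-matrix of order $1\leq n/2$. The list has length at most $n$, so the direct sum of these matrices has order at most $n^2/2$.

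$(b)$ Choose $\theta\in(\pi/m,\pi/2)$ so close to $\pi/m$ that $p\pi/\theta>pm-1$. Let $\Lambda$ be the list in Theorem \ref{lacunary} with all $\theta_k=\theta$. Then $n_{\#}(\Lambda)\leq4p+m$. Theorem \ref{obrechkoff} gives $n_P(\Lambda)\geq p\pi/\theta>pm-1$. A direct sum of $p$ matrices of order $m$, as in $(a)$, gives $n_P(\Lambda)\leq pm$. For the last statement, take $p=n/8$ and $m=n/2$.
\end{proof}

\begin{cor}\label{noext}
For every $n\geq17$, there is a $P_{\#}$-matrix $A$ of order $n$ such that no $P$-matrix of order $n$ agrees with $A$ on $R(A)$.
\end{cor}
\begin{proof}
Take $p=2$ and $m=n-8$ in Theorem \ref{gap}$(b)$. A $P$-matrix that agrees with $A$ on $R(A)$ has all the nonzero eigenvalues of $A$. So its order is at least $2n-16>n$.
\end{proof}

\section{Concluding Remarks}
We have determined the least order of a $P_{\#}$-matrix with a given nonzero spectrum, up to a factor $O(\log^2(2r))$, for all admissible lists. The answer depends on the local density $\kappa$ of the eigenvalues near the negative real axis. Thus $P_{\#}$-matrices obey Kellogg's wedge (Theorem \ref{wedge}) and a local form of Obrechkoff's inequality (Theorem \ref{cayley}), but not Obrechkoff's inequality itself (Corollary \ref{sector}).

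We have not decided whether the ratio $n_{\#}(\Lambda)/\kappa(\Lambda)$ is bounded, so the logarithmic factor in Theorem \ref{main} may not be optimal. The best constant in the exponent of Theorem \ref{cayley} lies between $2$ and $4$, and we do not know its value. Finally, the matrices of Theorem \ref{lacunary} have nullity greater than half their order. It would be of interest to know whether Obrechkoff's inequality holds, up to a constant, for $P_{\#}$-matrices of bounded nullity.

\end{document}
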